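# On the $H^1$-regularity of optimal controls for the state-constrained Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear-quadratic control of the Stokes equations in which the control takes values in a convex body $C$ and the velocity is constrained on an interior subdomain, under a Slater condition. For the Poisson equation, truncation shows that such optimal controls lie in $H^1$. For the Stokes equations in 2d, this holds for all data if and only if $C$ is strongly convex. In 3d, let the velocity, minus a given continuous field, be confined to a circular cone of half-angle $\theta$. Then $H^1$-regularity holds for strongly convex $C$ if $\theta>\arcsin\frac13$, and it fails for every $C$ and suitable data if $\theta<\arcsin\frac13$. The proof produces 3d Stokes flows with integrable force and infinite Dirichlet energy on every set $\{|w|<k\}$. For box constraints on the control, an example excludes first-order convergence of piecewise constant controls on quasi-uniform meshes.

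**Keywords:** optimal control, Stokes equations, state constraints, regularity, measure data, truncation

## 1. Introduction

We investigate the regularity of the solution $\bar u$ of the problem

$$
\text{(P)}\quad\begin{cases}
\text{minimize}& \dfrac12\displaystyle\int_\Omega|v-z|^2\,dx+\dfrac\alpha2\int_\Omega|u|^2\,dx\\[1mm]
\text{subject to}& -\Delta v+\nabla p=u,\quad \nabla\cdot v=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega,\\
\text{and}& v\in K\subset L^\infty(\Omega')^d,\qquad u(x)\in C\ \text{ a.e. in }\Omega .
\end{cases}
$$

Here $d=2,3$, the open set $\Omega'$ is compactly contained in $\Omega$, the set $K$ is closed and convex, and $C\subset\mathbb R^d$ is a convex body. Pointwise state constraints have the form

$$K(\psi,D):=\{v\in L^\infty(\Omega')^d \mid v(x)-\psi(x)\in D\text{ a.e. in }\Omega'\},$$

with $\psi\in C(\overline{\Omega'})^d$ and a closed convex set $D\subset\mathbb R^d$, such as a box or a ball.

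De los Reyes, Meyer and Vexler (2008) analyzed the discretization of (P) for a box $C$ and remarked that general convex control constraints can be treated as well. They showed $\bar u\in W^{1,\sigma}(\Omega)^d$ for $\sigma<d/(d-1)$, and they judged their error estimates against the interpolation error in this space. This is simply the regularity of the adjoint state, whose equation contains a measure.

For scalar elliptic equations, control bounds give more: Casas and Tröltzsch (2010) obtained $\bar u\in H^1(\Omega)$. Improved error estimates in the scalar case are due to Rösch and Steinig (2012) and, through additional regularity of the multiplier, to Casas, Mateos and Vexler (2014). For the Stokes equations, the closest results known to us concern pointwise tracking, where the measure is a finite sum of Dirac masses. Fuica, Otárola and Quero (2021) place the control in a weighted $H^1$-space, and Behringer (2021) exploits the control bounds to improve the error estimates in 3d.

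The scalar $H^1$-result rests on the truncation estimate

$$\int_{\{|w|<k\}}|\nabla w|^2\,dx\le k\,\|\mu\| \tag{1}$$

for the Dirichlet problem $-\Delta w=\mu$. This estimate underlies the theory of equations with measure data, see Boccardo and Gallouët (1989) and Bénilan et al. (1995). Dolzmann, Hungerbühler and Müller (1997) treat systems under a structure condition. A truncated velocity is not solenoidal, so the usual proof breaks down for the Stokes equations. We therefore ask whether control bounds still force $\bar u$ into $H^1$.

The answer depends on the dimension and on the shapes of both constraint sets. Under the Slater condition, we prove the following.

- For $d=2$, we have $\bar u\in H^1(\Omega)^2$ for all $z$ and $K$ if and only if $C$ is strongly convex (Theorem 4.1).
- For $d=3$, we have $\bar u\in H^1(\Omega)^3$ if $C$ is strongly convex and $K=K(\psi,D)$ with a set $D$ that is *blunt* (Theorem 3.1). Boxes and balls are blunt, and so are circular cones of half-angle greater than $\arcsin\frac13$.
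- This angle is sharp. For every circular cone $D$ with a smaller half-angle and every convex body $C\subset\mathbb R^3$, there are $z$ and $\psi\in C^1$ with $\bar u\notin H^1(\Omega)^3$ (Theorem 5.2).
- If $C$ is a box with the origin in its interior, $H^1$-regularity can fail in both dimensions for constant box constraints on the state in a cube $\Omega'$. Piecewise constant controls on quasi-uniform meshes then have an error of at least $c\,h|\log h|^{1/2}$ (Theorem 6.1).

The main work lies in the third statement. We show that in 3d the left-hand side of (1) is infinite, for every $k>0$, for certain Stokes flows with compactly supported $L^1$-force (Theorem 5.1). In 2d it is always finite (Remark 3.1). We are not aware of an earlier proof of either fact. The borderline angle $\arcsin\frac13$ is not decided here.

Section 2 fixes the setting and Section 3 contains the positive results. In Section 4 we turn irregular Stokes flows into optimal controls and complete the planar case. Section 5 gives the construction in 3d, and Section 6 treats concrete constraints and their approximation.

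## 2. Notation and assumptions

We write $B_r(x)$ for open balls, $B_r:=B_r(0)$, and $e:=(1,0,\dots,0)$. Measures are finite and $\mathbb R^d$-valued, and $\|\mu\|$ is the total variation. The Euclidean projection onto $C$ is $\Pi_C$, and $c$ is a generic positive constant.

**Assumption 2.1** *The following quantities are fixed:*

- *a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$, and a nonempty open set $\Omega'$ with $\overline{\Omega'}\subset\Omega$;*
- *a number $\alpha>0$;*
- *a compact convex set $C\subset\mathbb R^d$ with nonempty interior.*

Let $S:u\mapsto v$ be the solution operator of the state equation. It is self-adjoint in $L^2(\Omega)^d$.

**Definition 2.1** *The data $(z,K)$ are* admissible *if $z\in L^2(\Omega)^d$, the set $K$ is closed and convex, and there is a control $\hat u$ with values in $C$ such that $S\hat u\in\operatorname{int}K$.*

**Definition 2.2** *The set $C$ is* strongly convex *if there is $\kappa>0$ such that*

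$$n\cdot(q-\xi)\ge\kappa|q-\xi|^2 \tag{2}$$

*for all $\xi\in C$, all $q\in\partial C$ and all outer unit normals $n$ at $q$. A closed convex set $D\subset\mathbb R^3$ is* blunt *if for every $\xi\in D$ there is a ball $B_r(\xi+\zeta)\subset D$ with $|\zeta|<3r$.*

Balls are strongly convex and blunt. Boxes with nonempty interior are blunt because $\sqrt3<3$. The cone

$$D_\theta:=\{\xi\in\mathbb R^3\mid \xi_1\ge|\xi|\cos\theta\},\qquad 0<\theta\le\pi/2,$$

is blunt exactly when $\sin\theta>\frac13$.

Let $N$ be the fundamental solution of $-\Delta$. The fundamental solution of the Stokes equations is

$$E(x)=\frac12N(x)\,I+\frac1{2|S^{d-1}|}\,\frac{x\otimes x}{|x|^d}. \tag{3}$$

We use three standard facts, see Galdi (1994).

- The operator $S:L^s(\Omega)^d\to W^{2,s}_{loc}(\Omega)^d$ is continuous for $2\le s<\infty$.
- A compactly supported velocity-pressure pair with force $\mu$ has velocity $E*\mu$.
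- A smooth function with zero mean and compact support in an annulus is the divergence of a smooth field with compact support in that annulus (Bogovskii's lemma).

Constant forces are gradients, so $S$ annihilates them. Every affine solenoidal field agrees near $\overline{\Omega'}$ with a solenoidal field $v_0\in C_c^\infty(\Omega)^d$, obtained by cutting off a stream function or vector potential. Such a field satisfies $S(-\Delta v_0)=v_0$.

For a measure $\mu$ with compact support in $\Omega$, define $S^*\mu$ by $(S^*\mu,u)=\int Su\cdot d\mu$. Then

$$S^*\mu=E*\mu+w_\mu, \tag{4}$$

where $w_\mu\in H^1(\Omega)^d\cap C^\infty(\Omega)^d$ solves the homogeneous Stokes equations with boundary values $-E*\mu$. This is clear for smooth $\mu$ and follows in general by mollification.

**Proposition 2.1** *For admissible data,* (P) *has a unique solution. A feasible control $\bar u$ with state $\bar v$ is this solution if and only if there is a measure $\mu$ on $\overline{\Omega'}$ with*

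$$\bar u=\Pi_C\big(S^*\mu+\alpha^{-1}S(z-\bar v)\big),\qquad \int(v-\bar v)\cdot d\mu\ge0\quad\forall\,v\in K\cap C(\overline{\Omega'})^d. \tag{5}$$

*Proof.* Existence and uniqueness are standard. The Slater condition yields a multiplier in $(L^\infty(\Omega')^d)^*$, see Zowe and Kurcyusz (1979). Restricting it to $C(\overline{\Omega'})^d$, which contains all states, and dividing by $-\alpha$ gives (5). Conversely, (5) implies for every feasible $u$ that

$$(\alpha\bar u+S(\bar v-z),u-\bar u)\ge\alpha\int(Su-\bar v)\cdot d\mu\ge0,$$

which is sufficient by convexity. ∎

## 3. Sufficient conditions for $H^1$-regularity

We apply truncation to the Newtonian potential of the force and transfer the result to the Stokes flow by a weighted norm inequality.

**Lemma 3.1** *Let $\mu$ be a compactly supported measure and $k>0$. If $d=2$, assume $k\ge\|\mu\|$ and set $\rho:=k+|N*\mu|$. If $d=3$, set $\rho:=k+N*|\mu|$. Then*

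$$\int_{\mathbb R^d}\frac{|\nabla E*\mu|^2}{\rho^2}\,dx\le c\,\frac{\|\mu\|}{k},$$

*where $c$ depends only on $d$.*

*Proof.* Put $\varphi:=N*\mu$. For smooth $\mu$, test $-\Delta\varphi_i=\mu_i$ on $B_R$ with $\varphi_i/(k+|\varphi_i|)$. As $R\to\infty$, the upper limit of the boundary term is at most $\|\mu\|$. Hence

$$\int_{\mathbb R^d}\frac{|\nabla\varphi_i|^2}{(k+|\varphi_i|)^2}\,dx\le\frac{2\|\mu\|}k .$$

Mollification and Fatou's lemma extend this to measures. Since $k+|\varphi_i|\le\rho$, the assertion holds with $\nabla\varphi$ in place of $\nabla E*\mu$.

We have $\partial_jE*\mu=\mathbb P\,\partial_j\varphi$, where $\mathbb P$ is the Leray projector. By Coifman and Fefferman (1974), this singular integral operator is bounded on $L^2(\rho^{-2}dx)$, with a norm controlled by

$$\sup_B\ (\rho^2)_B\,(\rho^{-2})_B. \tag{6}$$

Here $(\cdot)_B$ is the mean over the ball $B$. It remains to bound (6).

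Let $d=2$. The logarithm has bounded mean oscillation, so Minkowski's inequality gives $(|\varphi-\varphi_B|^2)_B\le c\|\mu\|^2\le ck^2$. Both $\rho/(k+|\varphi_B|)$ and its reciprocal are at most $1+|\varphi-\varphi_B|/k$. This bounds (6).

Let $d=3$. For every ball $B$ and every point $y$,

$$\big(|\cdot-y|^{-2}\big)_B^{1/2}\le c\inf_{x\in B}|x-y|^{-1}.$$

Minkowski's inequality yields $(\rho^2)_B\le c\inf_B\rho^2$, which again bounds (6). ∎

**Remark 3.1** *For $d=2$, formula* (3) *gives $|E*\mu-\frac12N*\mu|\le c\|\mu\|$. Lemma 3.1 with $k+\|\mu\|$ in place of $k$ therefore yields*

$$\int_{\{|E*\mu|<k\}}|\nabla E*\mu|^2\,dx\le c\,(k+\|\mu\|)\,\|\mu\|\qquad\forall\,k>0.$$

The next lemma follows from a known contraction property of the projection, see Balashov and Golubev (2012).

**Lemma 3.2** *If $C$ is strongly convex and $w\in W^{1,1}(\Omega)^d$, then $|\nabla\Pi_Cw|\le c\,|\nabla w|/(1+|w|)$ almost everywhere.*

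*Proof.* Let $q=\Pi_Cy$ and $q'=\Pi_Cy'$. By (2),

$$(y-q)\cdot(q-q')\ge\kappa\operatorname{dist}(y,C)\,|q-q'|^2,\qquad (y'-q')\cdot(q'-q)\ge0.$$

Adding these inequalities gives $|q-q'|\le|y-y'|/(1+\kappa\operatorname{dist}(y,C))$. Apply this to difference quotients along lines on which $w$ is absolutely continuous, and use that $C$ is bounded. ∎

**Theorem 3.1** *Let $C$ be strongly convex and let the data be admissible. If $d=3$, assume in addition that $K=K(\psi,D)$ with continuous $\psi$ and blunt $D$. Then $\bar u\in H^1(\Omega)^d$.*

*Proof.* By (4) and (5), $\bar u=\Pi_Cw$ with $w=w_0+E*\mu$ and $w_0\in H^1(\Omega)^d\cap C(\Omega)^d$. The field $E*\mu$ is smooth outside $\overline{\Omega'}$. It therefore suffices to consider a neighborhood of each $x_0\in\overline{\Omega'}$.

For $d=2$, we have $1+|w|\ge c\,(1+\|\mu\|+|N*\mu|)$ near $x_0$, and Lemmata 3.1 and 3.2 apply.

Let $d=3$. Write $\mu=n|\mu|$ with $|n|=1$, and put $y:=\bar v-\psi$. For $\xi\in D$ and continuous $\eta$ with $0\le\eta\le1$, we may insert $v=\bar v+\eta(\xi-y)$ in (5). Using a countable dense subset of $D$, we find for $|\mu|$-almost every $x$ that

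$$n(x)\cdot(\xi-y(x))\ge0\qquad\forall\,\xi\in D.$$

Choose $B_r(y(x_0)+\zeta)\subset D$ with $|\zeta|<3r$. The point $\xi=y(x_0)+\zeta-rn(x)$ gives $\zeta\cdot n(x)\ge r-|y(x)-y(x_0)|$. Hence there are $\delta,s>0$ such that $3\zeta\cdot n-|\zeta|\ge\delta$ holds $|\mu|$-a.e. in $B_{2s}(x_0)$.

For every unit vector $\omega$, one has $(\zeta\cdot\omega)(n\cdot\omega)\ge\frac12(\zeta\cdot n-|\zeta|)$. Consequently,

$$\zeta\cdot E(x)\,n\ge\frac{3\zeta\cdot n-|\zeta|}{16\pi|x|}\qquad\forall\,x\ne0. \tag{7}$$

For the restriction $\mu'$ of $\mu$ to $B_{2s}(x_0)$, this gives $\zeta\cdot E*\mu'\ge\frac\delta4N*|\mu'|$. On $B_s(x_0)$, with $s$ small, the difference $w-E*\mu'$ is bounded and belongs to $H^1$. Thus $1+|w|\ge c\,(1+N*|\mu'|)$ there, and Lemmata 3.1 and 3.2 finish the proof. ∎

## 4. Irregular optimal controls and the planar case

**Lemma 4.1** *Let $y\in\mathbb R^d$ and let $\mu$ have support in $\overline{B_1}$. There is $g\in C_c^\infty(B_3)^d$ such that $w:=E*(\mu+g)$ has compact support in $B_3$ and equals $y+E*\mu$ in $B_2$.*

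*Proof.* Multiply $y+E*\mu$ and its pressure by a function in $C_c^\infty(B_3)$ that equals one near $\overline{B_2}$. The resulting divergence is smooth, has zero mean, and has compact support in $B_3\setminus\overline{B_2}$. Remove it by Bogovskii's lemma. The force of the corrected pair differs from $\mu$ by a field $g$ as required. ∎

For the point force $e\delta_0$ and $y=0$, we call $w$ the localization of $Ee$. Other point forces are localized by rotation and multiplication by a scalar.

**Lemma 4.2** *Let $\mu$ be a compactly supported measure with $\Pi_C(E*\mu)\notin H^1_{loc}(\mathbb R^d)^d$. Suppose that one of the following holds:*

(a) *$\mu(\mathbb R^d)\ne0$;*

(b) *$\xi\cdot\mu\ge0$ for all $\xi$ in a closed convex cone $D$ with nonempty interior.*

*Then there are admissible data with $\bar u\notin H^1(\Omega)^d$. In case* (b) *one can take $K=K(\psi,D)$ with $\psi,z\in W^{2,s}_{loc}(\Omega)^d$ for all $s<\infty$.*

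*Proof.* After a dilation, $\mu$ has support in $\overline{B_1}$ and $\Pi_C(y+E*\mu)\notin H^1(B_2)^d$ for some constant $y$. Take $w$ from Lemma 4.1, fix $x_0\in\Omega'$, and put $w_r:=w((\cdot-x_0)/r)$ for small $r$. By (4),

$$w_r=S^*\mu_r+Sg_r,$$

where $g_r$ is smooth and $\mu_r$ is $r^{d-2}$ times the image of $\mu$ under $x\mapsto x_0+rx$. Define

$$\bar u:=\Pi_Cw_r,\qquad\bar v:=S\bar u,\qquad z:=\bar v+\alpha g_r,\qquad K:=\bar v+K_0,$$

with the following closed convex cone $K_0$ and unit vector $\xi$.

In case (a), let $\xi$ be the direction of $\mu(\mathbb R^d)$, put $\delta:=|\mu(\mathbb R^d)|/(2\|\mu\|)$, and set

$$K_0:=\{v\mid\|v-t\xi\|_{L^\infty(\Omega')^d}\le\delta t\ \text{ for some }t\ge0\}.$$

In case (b), take $\xi\in\operatorname{int}D$ and $K_0:=K(0,D)$.

In both cases $\xi\in\operatorname{int}K_0$, and $\int v\cdot d\mu_r\ge0$ for continuous $v\in K_0$. Thus (5) holds.

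To verify the Slater condition, choose a solenoidal $v_0\in C_c^\infty(\Omega)^d$ equal to $\xi$ on $\Omega'$. Fix $q\in\operatorname{int}C$ and $\varepsilon>0$ such that $\hat u:=q-\varepsilon\Delta v_0$ has values in $C$. Then $S\hat u=\varepsilon\xi$ on $\Omega'$. Moreover, $\bar v=S(\bar u-\Pi_C0)$ tends to zero uniformly on $\Omega'$ as $r\to0$. Hence $S\hat u\in\operatorname{int}K$ for small $r$. ∎

**Theorem 4.1** *Let $d=2$. The solution of* (P) *belongs to $H^1(\Omega)^2$ for all admissible data if and only if $C$ is strongly convex.*

*Proof.* Sufficiency is part of Theorem 3.1. Suppose that $C$ is not strongly convex, and let $0<\varepsilon\le\min\{\frac14,\operatorname{diam}C\}$. Take $q,n,\xi$ violating (2) with $\kappa=\varepsilon^2/\operatorname{diam}C$. Replacing $\xi$ by $q+(\varepsilon/\operatorname{diam}C)(\xi-q)$, we obtain

$$0<\ell:=|\xi-q|\le\varepsilon,\qquad 0\le n\cdot(q-\xi)\le\varepsilon\ell^2 .$$

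There is a unit vector $n^\perp$ orthogonal to $n$ with $n^\perp\cdot(\xi-q)\ge\frac34\ell$.

For $0\le t\le1/(4\varepsilon)$, put $\zeta:=q-\Pi_C(q+tn+\ell n^\perp)$. Since $n\cdot\zeta\ge0$, the variational inequality for the projection gives

$$0\ge(tn+\ell n^\perp+\zeta)\cdot(\xi-q+\zeta)\ge-\tfrac14\ell^2+\tfrac34\ell^2-2\ell|\zeta|.$$

Thus $|\zeta|\ge\ell/4$, whereas $\Pi_C(q+tn)=q$.

Consider the flow $F:=q+8\pi\ell\,En$. On the circle $|x|=\exp(-\tau)$, it takes the values

$$q+2\ell\tau n\qquad\text{and}\qquad q+\ell(2\tau+1)n+\ell n^\perp,$$

in the directions $n^\perp$ and $n+n^\perp$. If $w$ is smooth in $B_1\setminus\{0\}$ and $|w-F|\le\ell/16$ there, then $\Pi_Cw$ oscillates by at least $\ell/8$ on all these circles with $0<\tau<1/(16\varepsilon\ell)$. In polar coordinates we obtain

$$\int_{B_1}|\nabla\Pi_Cw|^2\,dx\ge c\,\ell/\varepsilon. \tag{8}$$

Let $Y_q$ and $Y_n$ be the localizations of $4\pi Eq$ and $4\pi En$. Choose $T\ge1+32|q|/\ell$ and a point $x_*$ with $|x_*|=\exp(-T)$. For small $r$, we have $|T^{-1}Y_q-q|\le\ell/16$ on $B_r(x_*)$. The field

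$$w_\varepsilon:=T^{-1}Y_q+2\ell\,Y_n((\cdot-x_*)/r)$$

has compact support and a force of total variation at most $c\ell$. By (8), the Dirichlet integral of $\Pi_Cw_\varepsilon$ is at least $c\ell/\varepsilon$. In the plane, both quantities are invariant under dilation.

Take a summable sequence $\varepsilon_j$, with associated lengths $\ell_j$. For each $j$, place $\lceil\varepsilon_j/\ell_j\rceil$ rescaled copies of $w_{\varepsilon_j}$ in $B_1$, all copies having disjoint supports. Their sum is $E*\mu$ with $\|\mu\|\le c\sum_j\varepsilon_j<\infty$, and its projection has an infinite Dirichlet integral on $B_1$.

Finally, add the difference between $Ee$ and its localization. This leaves the flow in $B_2$ unchanged and changes the total force from $0$ to $e$. Lemma 4.2(a) now applies. ∎

## 5. Failure of the truncation estimate in three dimensions

Throughout this section, $d=3$. Fix $\phi\in C_c(\mathbb R^3)$ with $0\le\phi\le1$ and $\phi\not\equiv0$, and set

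$$\mathcal E(w):=\int_{\mathbb R^3}\phi(w)\,|\nabla w|^2\,dx.$$

By Fatou's lemma, $\mathcal E$ is lower semicontinuous under convergence in $W^{1,1}_{loc}$.

For a bounded, compactly supported scalar function $m$, let $W[m]:=E*(me)$. This is a $C^1$-field. Denote by $\mathcal M$ the set of such functions with $m\ge0$ and $\int m>0$. The largest energy per unit force in the ambient flow $y\in\mathbb R^3$ is

$$\mathcal B(y):=\sup_{m\in\mathcal M}\frac{\mathcal E(y+W[m])}{\int m}.$$

The function $\mathcal B:\mathbb R^3\to[0,\infty]$ is lower semicontinuous. We shall prove that $\mathcal B_\infty:=\sup\mathcal B$ is infinite. Replacing an iteration by an extremal function follows the Bellman function method, see Burkholder (1984).

### 5.1. Concentration of the force

A force can be concentrated in many small particles without changing the macroscopic flow, and each particle then contributes energy of its own. The particles below have the critical size known from homogenization in perforated domains, see Allaire (1991).

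**Lemma 5.1** *Let $w_0\in C^1(\mathbb R^3)^3$, $m\in\mathcal M$ and $w:=w_0+W[m]$. Let $O$ be an open neighborhood of $\operatorname{supp}m$. Then*

$$\sup\Big\{\mathcal E(w_0+W[\tilde m])\ \Big|\ \tilde m\in\mathcal M,\ \operatorname{supp}\tilde m\subset O,\ \int\tilde m=\int m\Big\}\ge\mathcal E(w)+\int\mathcal B(w)\,m\,dx .$$

*In particular, for $w=y+W[m]$,*

$$\mathcal B(y)\int m\,dx\ge\mathcal E(w)+\int\mathcal B(w)\,m\,dx. \tag{9}$$

*Proof.* Replacing $g\in\mathcal M$ by $r^{-2}g(\cdot/r)$ turns $W[g]$ into $W[g](\cdot/r)$. It multiplies both mass and energy by $r$. In the definition of $\mathcal B$ we may therefore restrict ourselves to unit mass.

For $g_1,\dots,g_J\in\mathcal M$ of unit mass, supported in $B_R$, put

$$\beta(y):=\max_j\int_{B_R}\phi(y+W[g_j])\,|\nabla W[g_j]|^2\,dx.$$

These continuous functions form an upward directed family with supremum $\mathcal B$. Hence an increasing sequence of them converges to $\mathcal B$, and it suffices to prove the assertion with $\beta$ in place of $\mathcal B$.

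Divide $\mathbb R^3$ into cubes $Q$ of side $\varepsilon$ with centers $x_Q$, and keep those with $r_Q:=\int_Qm>0$. Note that $r_Q\le c\varepsilon^3$. Choose $j=j(Q)$ attaining the maximum in $\beta(w(x_Q))$ and define

$$g_Q:=r_Q^{-2}g_j\Big(\frac{\cdot-x_Q}{r_Q}\Big),\qquad m_\varepsilon:=\sum_Qg_Q,\qquad w_\varepsilon:=w_0+W[m_\varepsilon].$$

The function $g_Q$ has mass $r_Q$ and support in $B_Q:=B_{Rr_Q}(x_Q)$. For small $\varepsilon$, the density $m_\varepsilon$ competes in the supremum.

For $x\in B_Q$ and $Q'\ne Q$, equality of the masses and $|\nabla E(x)|\le c|x|^{-2}$ give

$$|W[g_{Q'}-m1_{Q'}](x)|\le\frac{c\,\varepsilon^4}{|x_Q-x_{Q'}|^2},\qquad|\nabla W[g_{Q'}](x)|\le\frac{c\,\varepsilon^3}{|x_Q-x_{Q'}|^2}.$$

Moreover, $\sum_{Q'\neq Q}\varepsilon^3|x_Q-x_{Q'}|^{-2}\le c$ and $|W[m1_Q]|\le c\varepsilon^2$. On $B_Q$, the field $w_\varepsilon-W[g_Q]$ therefore equals $w(x_Q)+O(\varepsilon)$ and has a uniformly bounded gradient. Rescaling $B_Q$ to $B_R$ yields

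$$\int_{B_Q}\phi(w_\varepsilon)\,|\nabla w_\varepsilon|^2\,dx=r_Q\big(\beta(w(x_Q))+o(1)\big),$$

uniformly in $Q$. The sum of these integrals tends to $\int\beta(w)\,m\,dx$.

In passing from $m$ to $m_\varepsilon$, mass is moved by at most $c\varepsilon$. Since $E$ and $\nabla E$ are locally integrable, $w_\varepsilon\to w$ in $W^{1,1}_{loc}$. Also $|\bigcup_QB_Q|\to0$. By Fatou's lemma, the energy outside $\bigcup_QB_Q$ has lower limit at least $\mathcal E(w)$. Adding the two contributions proves the lemma. ∎

### 5.2. Flows generated by ellipsoids

From (3) one computes

$$E(x)=\frac1{8\pi^2|x|}\int_{S^2\cap x^\perp}(I-\omega\otimes\omega)\,ds(\omega).$$

By Fubini's theorem, $8\pi^2W[m](x)$ is the integral over $\omega\in S^2$ of $e-\omega_1\omega$ times the integral of $m$ over the plane $x+\omega^\perp$. Inserting the areas of the plane sections of an ellipsoid, we get for symmetric positive definite $A$ and $s>0$

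$$W[1_{AB_s}](x)=\frac{\det A}{8\pi}\int_{S^2}\frac{e-\omega_1\omega}{|A\omega|}\Big(s^2-\frac{(\omega\cdot x)^2}{|A\omega|^2}\Big)_+d\omega. \tag{10}$$

This formula contains two classical facts: an ellipsoidal shell generates a constant interior flow, and a solid ellipsoid a quadratic one. See Oberbeck (1876) and, for elasticity, Eshelby (1957).

**Lemma 5.2** *There is an open circular cone $\Lambda$ with axis $e$ such that $\mathcal B(y)\ge\mathcal B(y+\xi)$ for all $y\in\mathbb R^3$ and $\xi\in\Lambda$. Consequently, if $\zeta\in-\Lambda$ and $y_t$ is bounded, then*

$$\lim_{t\to\infty}\mathcal B(y_t+t\zeta)=\mathcal B_\infty. \tag{11}$$

*Proof.* Let $m_\delta:=\delta^{-1}(1_{AB_1}-1_{AB_{\sqrt{1-\delta}}})$. For $x\in A\overline{B_1}$, the set of $\omega$ with $(\omega\cdot x)^2>(1-\delta)|A\omega|^2$ has area at most $c\delta$. Hence (10) shows that, uniformly on $A\overline{B_1}$ as $\delta\to0$,

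$$W[m_\delta]\to M_Ae,\qquad M_A:=\frac{\det A}{8\pi}\int_{S^2}\frac{I-\omega\otimes\omega}{|A\omega|}\,d\omega .$$

Apply (9) to $tm_\delta$ with $t>0$. Lower semicontinuity gives $\mathcal B(y)\ge\mathcal B(y+tM_Ae)$.

For $A=\operatorname{diag}(2,1,1)$, the matrix $M_A$ is diagonal. It is not a multiple of $I$, since the weight $|A\omega|^{-1}$ is strictly decreasing in $\omega_1^2$. For a rotation $\Theta$, we have $M_{\Theta A\Theta^T}=\Theta M_A\Theta^T$. The angle between $\Theta M_A\Theta^Te$ and $e$ depends continuously on $\Theta$, vanishes at $\Theta=I$, and is not identically zero. Using also the rotations about $e$, we see that the vectors $t\,\Theta M_A\Theta^Te$ cover an open circular cone $\Lambda$.

Finally, for any $y$, we have $y-y_t-t\zeta\in\Lambda$ for large $t$. Then $\mathcal B(y_t+t\zeta)\ge\mathcal B(y)$, which proves (11). ∎

The next lemma is where the pressure enters. It provides a flow that vanishes on a piece of a plane, although it points into $-\Lambda$ wherever the force acts, apart from a part of the force of very small mass.

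**Lemma 5.3** *There are $\gamma,c_0>0$ such that, for all small $s>0$, there is a flow $w_s=y+W[m_s]$ with $y\in\mathbb R^3$ and $m_s\in\mathcal M$ satisfying*

$$w_s(x)=\big(\gamma x_2+\tfrac14c_0s^2\big)e\quad\text{in }B_{s/2},\qquad\int_{\{w_s\notin-\Lambda\}}m_s\,dx\le2c_0|B_s| .$$

*Proof.* For scalar functions $\chi$, set

$$\mathcal L\chi:=\nabla\partial_1\chi-e\Delta\chi=\big(-\partial_2^2\chi-\partial_3^2\chi,\ \partial_1\partial_2\chi,\ \partial_1\partial_3\chi\big).$$

The function $\Phi:=-|x|/(8\pi)$ satisfies $\Delta^2\Phi=\delta_0$ and $\mathcal L\Phi=Ee$. Therefore

$$W[m]=\mathcal L(\Phi*m),\qquad\Delta^2W[m]=\mathcal Lm,\qquad W[\Delta^2\chi]=\mathcal L\chi\quad(\chi\in C_c^\infty). \tag{12}$$

*Step 1: a long spheroid.* Let $A=\operatorname{diag}(L,1,1)$ with $L>1$, and write $x=(x_1,x')$. By (10), for $x\in A\overline{B_1}$,

$$W[1_{AB_1}](x)-W[1_{AB_1}](0)=-H(x),\qquad H(x):=\big(q_0|x'|^2+q_1x_1^2,\ -q_1x_1x'\big),$$

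where

$$q_0=\frac12\int_{S^2}(1-\omega_1^2)^2\,d\nu,\qquad q_1=\int_{S^2}\omega_1^2(1-\omega_1^2)\,d\nu,\qquad d\nu=\frac{L\,d\omega}{8\pi|A\omega|^3}.$$

Both coefficients are positive. The measure $\nu$ has mass $\frac12$ and concentrates on $\{\omega_1=0\}$ as $L\to\infty$, so $q_0\to\frac14$ and $q_1\to0$. The tangent of the angle between $H(x)$ and $e$ is at most $\frac12\sqrt{q_1/q_0}$. Fix $L$ so large that $H(x)\in\Lambda$ for all $x\ne0$. By homogeneity, there is $\delta>0$ with

$$B_{\delta|x|^2}(H(x))\subset\Lambda\qquad\forall\,x\ne0. \tag{13}$$

*Step 2: a cavity.* Let $Z:=\{x\in B_{1/2}\mid|x_1|<\tau\}$ with $0<\tau<\frac12$. The field $W[1_Z]$ is even and bounded by $c\tau$. In $B_{1/2}$, the function $1_Z$ depends only on $x_1$, so the force $1_Ze$ is a pressure gradient there. In particular $\mathcal L1_Z=0$, and $W[1_Z]$ is biharmonic in $B_{1/2}$ by (12). Interior estimates and evenness give

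$$|W[1_Z](x)-W[1_Z](0)|\le c\,\tau|x|^2$$

for $|x|\le\frac14$. For larger $|x|$, the same inequality follows from the uniform bound.

Fix $\tau$ with $c\tau<\delta$ and put

$$m^{(1)}:=1_{AB_1}-1_Z,\qquad y:=-W[m^{(1)}](0),\qquad w^{(1)}:=y+W[m^{(1)}].$$

The compact set $\Sigma:=\operatorname{supp}m^{(1)}$ does not meet $B_\tau$. By (13), $w^{(1)}\in-\Lambda$ on $\Sigma$. Moreover, $w^{(1)}(x)=O(|x|^2)$ at the origin.

*Step 3: a weak shear.* Choose $\eta\in C_c^\infty(B_1)$ with $\eta=1$ on $B_{1/2}$, and let $\chi_0:=-\eta x_2^3/6$. Then $\mathcal L\chi_0=x_2e$ in $B_{1/2}$. The function $\Delta^2\chi_0$ vanishes outside $B_1\setminus B_{1/2}$, and $m^{(1)}=1$ on this shell. Put

$$m^{(2)}:=m^{(1)}+\gamma\Delta^2\chi_0,\qquad w^{(2)}:=y+W[m^{(2)}]=w^{(1)}+\gamma\mathcal L\chi_0 .$$

Fix $\gamma>0$ so small that $m^{(2)}\ge0$ and $w^{(2)}\in-\Lambda$ on $\Sigma$. The support of $m^{(2)}$ lies in $\Sigma$, and $w^{(2)}(x)=\gamma x_2e+O(|x|^2)$.

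*Step 4: removal of the remainder.* Let $\chi_1$ be $\Phi*m^{(2)}$ minus its cubic Taylor polynomial at the origin. Then $\chi_1$ is biharmonic in $B_\tau$, vanishes to fourth order at the origin, and satisfies $\mathcal L\chi_1=w^{(2)}-\gamma x_2e$.

For $s<\tau/2$, put $\chi_s:=\eta(\cdot/s)\chi_1$. The function $\Delta^2\chi_s$ vanishes outside $B_s\setminus B_{s/2}$ and is bounded in modulus by a constant $c_0>0$ independent of $s$. Hence

$$m_s:=m^{(2)}-\Delta^2\chi_s+c_01_{B_s\setminus B_{s/2}}\in\mathcal M,\qquad w_s=w^{(2)}-\mathcal L\chi_s+c_0W[1_{B_s\setminus B_{s/2}}].$$

By (10), $W[1_{B_s\setminus B_{s/2}}]=\frac14s^2e$ in $B_{s/2}$, which gives the stated form of $w_s$ there. On $\Sigma$, we have $w_s=w^{(2)}+O(s^3)\in-\Lambda$ for small $s$. The mass of $m_s$ outside $\Sigma$ is at most $2c_0|B_s|$. ∎

**Proposition 5.1** *$\mathcal B_\infty=\infty$.*

*Proof.* Suppose that $\mathcal B_\infty<\infty$, and choose $y_0$ with $\phi(y_0)>0$. Apply (9) to the flow $y_0+tw_s$ and divide by $t$:

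$$\mathcal B_\infty\int m_s\,dx\ge t\int_{B_{s/2}}\phi(y_0+tw_s)\,\gamma^2\,dx+\int\mathcal B(y_0+tw_s)\,m_s\,dx.$$

For small $s$, the zero set of $w_s$ in $B_{s/2}$ is a disc of area at least $s^2/2$. As $t\to\infty$, the first term on the right tends to this area times $\gamma\int_{\mathbb R}\phi(y_0+\sigma e)\,d\sigma$. By (11) and Fatou's lemma, the lower limit of the second term is at least $\mathcal B_\infty\int_{\{w_s\in-\Lambda\}}m_s\,dx$. We conclude that

$$\frac{\gamma s^2}2\int_{\mathbb R}\phi(y_0+\sigma e)\,d\sigma\le\mathcal B_\infty\int_{\{w_s\notin-\Lambda\}}m_s\,dx\le c\,\mathcal B_\infty s^3 .$$

This is false for small $s$. ∎

### 5.3. Forces with values in a cone

By (11), the large values of $\mathcal B$ are reached in a strong ambient flow directed against $e$. Forces in the dual cone

$$D_\theta^*=\{n\in\mathbb R^3\mid n_1\ge|n|\sin\theta\}$$

can generate such a flow as soon as the right-hand side of (7), with $\zeta=e$, can be negative.

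**Theorem 5.1** *Let $0<\theta<\arcsin\frac13$. Let $X$ be the closed subset of $L^1(\mathbb R^3)^3$ consisting of the fields that vanish outside $B_1$ and take values in $D_\theta^*$. For all $f$ in a dense $G_\delta$-subset of $X$, the Stokes flow $w=E*f$ satisfies*

$$\int_{\{w\in O\}}|\nabla w|^2\,dx=\infty\qquad\text{for every nonempty open set }O\subset\mathbb R^3.$$

*Proof.* Let $n:=(\sin\theta,\cos\theta,0)$ and $\omega:=(e-n)/|e-n|$. Then

$$e\cdot E(\omega/2)\,n=\frac{3\sin\theta-1}{8\pi}<0 .$$

Take the force $n1_{B_\delta(\omega/2)}$ with small $\delta$, and add its image under the rotation by $\pi$ about $e$. The sum $f_*\in X$ is bounded, and $(E*f_*)(0)$ is a negative multiple of $e$. If $m_*$ is the indicator function of a sufficiently small ball about the origin, then

$$w_*:=E*f_*+W[m_*]\in-\Lambda\qquad\text{on }\operatorname{supp}m_* .$$

For $j\in\mathbb N$, the set $X_j:=\{f\in X\mid\mathcal E(E*f)>j\}$ is open in $X$, by lower semicontinuity. We show that it is dense. Bounded fields are dense in $X$, so let $f_0\in X$ be bounded, and let $\varepsilon>0$. For $0<r<1$, put

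$$f_r:=\varepsilon r^{-3}f_*(\cdot/r),\qquad m_r:=\varepsilon r^{-3}m_*(\cdot/r).$$

We use Lemma 5.1 with $w_0=E*(f_0+f_r)$ and $m=m_r$. The last integral in that lemma equals

$$\varepsilon\int\mathcal B\Big((E*f_0)(rx)+\frac\varepsilon r\,w_*(x)\Big)\,m_*(x)\,dx.$$

It tends to infinity as $r\to0$, by (11), Proposition 5.1 and Fatou's lemma. For small $r$, we thus find $\tilde m\in\mathcal M$, supported in $B_1$ and of mass $\varepsilon\int m_*$, with $f_0+f_r+\tilde me\in X_j$. The distance of this field from $f_0$ is at most $\varepsilon(\|f_*\|_{L^1}+\|m_*\|_{L^1})$. Hence $X_j$ is dense.

Finally, let $\phi$ range over a countable family such that every nonempty open set contains the support of one member. Baire's theorem, applied to all the corresponding sets $X_j$, gives the assertion. ∎

We can now show that the angle in Theorem 3.1 cannot be lowered.

**Theorem 5.2** *Let $d=3$, let $C$ be any convex body, and let $0<\theta<\arcsin\frac13$. There are fields $z$ and $\psi$, belonging to $W^{2,s}_{loc}(\Omega)^3$ for all $s<\infty$, such that $(z,K(\psi,D_\theta))$ is admissible and $\bar u\notin H^1(\Omega)^3$.*

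*Proof.* Take $f$ from Theorem 5.1 and $w=E*f$. Almost everywhere on $\{w\in\operatorname{int}C\}$, the gradients of $w$ and $\Pi_Cw$ agree. Since $\nabla w$ is square integrable outside $B_2$, it follows that $\Pi_Cw\notin H^1(B_2)^3$. Moreover, $\xi\cdot f\ge0$ for all $\xi\in D_\theta$. Lemma 4.2(b) applies. ∎

## 6. Concrete settings

We return to the two state constraints of de los Reyes, Meyer and Vexler (2008), with constant bounds:

$$K^{(1)}=\{v\mid v_a\le v\le v_b\text{ a.e. in }\Omega'\},\qquad K^{(2)}=\{v\mid|v|^2\le\varrho\text{ a.e. in }\Omega'\}.$$

The meshes are quasi-uniform: every cell has diameter at most $h$ and contains a ball of radius at least $ch$.

### 6.1. Bounds on the Euclidean norm of the control

Let $\Pi_h$ be the quasi-interpolant of Carstensen (1999), for piecewise constant or continuous piecewise linear functions. Its values are averages of the values of its argument, so it preserves the constraint $u(x)\in C$. It satisfies $\|u-\Pi_hu\|_{L^2}\le ch\|\nabla u\|_{L^2}$, see de los Reyes, Meyer and Vexler (2008, Lemma 4.3). Theorem 3.1 therefore has the following consequence.

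**Corollary 6.1** *Let $C$ be a ball and let the data be admissible, with $K=K^{(1)}$ or $K=K^{(2)}$. Then, for $d=2,3$, we have $\bar u\in H^1(\Omega)^d$ and*

$$\|\bar u-\Pi_h\bar u\|_{L^2(\Omega)^d}\le c\,h .$$

No smoothness of $\partial\Omega'$ is required. For comparison, $W^{1,\sigma}$-regularity gives only the interpolation order $h^{2-d/2-\varepsilon}$. The corollary concerns the interpolation error, and we do not claim the same bound for the discrete optimal control.

### 6.2. Box constraints on the control

For a box $C$, one active point at a vertex of $\Omega'$ is enough to destroy this conclusion.

**Theorem 6.1** *Let $d=2,3$, let $C=[a,b]$ with $a<0<b$ componentwise, and let $\Omega'=(0,\ell)^d$. There are admissible data with $K=K^{(1)}$ such that $\bar u\notin H^1(\Omega)^d$ and*

$$\|\bar u-u_h\|_{L^2(\Omega)^d}\ge c\,h\,|\log h|^{1/2}$$

*for all small $h$ and every piecewise constant $u_h$.*

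*Proof.* Choose a solenoidal $v_0\in C_c^\infty(\Omega)^d$ which near $\overline{\Omega'}$ equals

$$\varepsilon\,(x_1+\dots+x_d-1,\ -x_2,\ 0).$$

Here and below, third components are omitted if $d=2$. Fix $\varepsilon>0$ so small that $u_0:=-\Delta v_0$ has values in $C$. The field $u_0$ is solenoidal and vanishes near $\overline{\Omega'}$.

Let $w$ be the localization of $Ee$ and $w_r:=w(\cdot/r)$. For small $r$, we have $w_r=S^*\mu_r+Sg_r$ with $\mu_r=r^{d-2}e\delta_0$ and smooth $g_r$. Define

$$\bar u:=\Pi_C(u_0+w_r),\qquad\bar v:=S\bar u,\qquad z:=\bar v+\alpha(g_r-\Delta u_0).$$

As $r\to0$, we have $\bar u\to u_0$ in $L^s(\Omega)^d$ for all $s<\infty$, and hence $\bar v\to v_0$ in $C^1(\overline{\Omega'})^d$. Fix $r$ so small that $\bar v_1(0)<0$ and $\bar v_1$ increases in each coordinate on $\overline{\Omega'}$.

Take $\bar v_1(0)$ as the first component of $v_a$. Choose all other bounds so large in modulus that they are inactive for both $\bar v$ and the zero state. Then (5) holds with $\mu=\mu_r$, and $\hat u=0$ is a Slater point.

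By (3), near the origin $\bar u_2$ is the projection of $c_1x_1x_2/|x|^d$ onto $[a_2,b_2]$, with $c_1>0$. For small $\delta>0$, this projection is inactive in

$$G:=\{0<x_2<\delta,\ |x_1|<\delta x_2^{d-1},\ |x_3|<x_2\},$$

and $\partial_1\bar u_2\ge c\,x_2^{1-d}$ there. The cross-section of $G$ at height $x_2$ has measure $c\,x_2^{2d-3}$. Thus

$$\int_G|\partial_1\bar u_2|^2\,dx\ge c\int_0^\delta\frac{dx_2}{x_2}=\infty .$$

For the approximation error, put

$$G_h:=\{Mh^{1/(d-1)}<x_2<\tfrac12\delta,\ |x_1|<\tfrac12\delta x_2^{d-1},\ |x_3|<\tfrac12x_2\}.$$

If the constant $M$ is large enough and $h$ is small, every cell $T$ meeting $G_h$ lies in $G$, and $x_2$ varies on $T$ by at most a factor of two. Each such cell contains an axis-parallel cube of side $ch$. Integrating in the $x_1$-direction over this cube gives

$$\min_{t\in\mathbb R}\int_T|\bar u_2-t|^2\,dx\ge c\,h^2\int_Tx_2^{2-2d}\,dx .$$

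Summing over these cells, we obtain

$$\|\bar u-u_h\|_{L^2(\Omega)^d}^2\ge c\,h^2\int_{G_h}x_2^{2-2d}\,dx\ge c\,h^2|\log h|. \qquad ∎$$

**Remark 6.1** *The lower bound holds for the best approximation. It therefore applies to every method with piecewise constant controls on such meshes, however the state equation and the state constraint are discretized.*

## References

Allaire, G. (1991) Homogenization of the Navier-Stokes equations in open sets perforated with tiny holes I. *Arch. Rational Mech. Anal.*, **113**, 209–259.

Balashov, M.V. and Golubev, M.O. (2012) About the Lipschitz property of the metric projection in the Hilbert space. *J. Math. Anal. Appl.*, **394**, 545–551.

Behringer, N. (2021) Improved error estimates for optimal control of the Stokes problem with pointwise tracking in three dimensions. *Math. Control Relat. Fields*, **11**, 313–328.

Bénilan, P., Boccardo, L., Gallouët, T., Gariepy, R., Pierre, M. and Vázquez, J.L. (1995) An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, **22**, 241–273.

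Boccardo, L. and Gallouët, T. (1989) Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, **87**, 149–169.

Burkholder, D.L. (1984) Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, **12**, 647–702.

Carstensen, C. (1999) Quasi-interpolation and a posteriori error analysis in finite element methods. *M2AN*, **33**, 1187–1202.

Casas, E., Mateos, M. and Vexler, B. (2014) New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, **20**, 803–822.

Casas, E. and Tröltzsch, F. (2010) Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems. *ESAIM Control Optim. Calc. Var.*, **16**, 581–600.

Coifman, R.R. and Fefferman, C. (1974) Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.*, **51**, 241–250.

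de los Reyes, J.C., Meyer, C. and Vexler, B. (2008) Finite element error analysis for state-constrained optimal control of the Stokes equations. *Control and Cybernetics*, **37**, 251–284.

Dolzmann, G., Hungerbühler, N. and Müller, S. (1997) Non-linear elliptic systems with measure-valued right hand side. *Math. Z.*, **226**, 545–574.

Eshelby, J.D. (1957) The determination of the elastic field of an ellipsoidal inclusion, and related problems. *Proc. Roy. Soc. London A*, **241**, 376–396.

Fuica, F., Otárola, E. and Quero, D. (2021) Error estimates for optimal control problems involving the Stokes system and Dirac measures. *Appl. Math. Optim.*, **84**, 1717–1750.

Galdi, G.P. (1994) *An Introduction to the Mathematical Theory of the Navier-Stokes Equations, Vol. I.* Springer, New York.

Oberbeck, A. (1876) Ueber stationäre Flüssigkeitsbewegungen mit Berücksichtigung der inneren Reibung. *J. Reine Angew. Math.*, **81**, 62–80.

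Rösch, A. and Steinig, S. (2012) A priori error estimates for a state-constrained elliptic optimal control problem. *ESAIM Math. Model. Numer. Anal.*, **46**, 1107–1120.

Zowe, J. and Kurcyusz, S. (1979) Regularity and stability for the mathematical programming problem in Banach spaces. *Appl. Math. Optim.*, **5**, 49–62.
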